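# EMBEDDINGS OF NONZERO DEGREE IN NONLINEAR PROGRAMMING: AN EULER CHARACTERISTIC DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual proof that an embedding solves a nonlinear program without jumps is a degree argument. We determine what such arguments can achieve on a fixed compact feasible set $M$ of dimension $d\ge1$ satisfying LICQ. The embedding may have any finite number of unknowns and may depend on the objective in any continuous way. We require a priori bounds and nonzero degree, and every branch arriving at $t=1$ must deliver at most $k$ candidates, one of them $\varepsilon$-stationary.

Let $\chi$ be the greatest common divisor of the Euler characteristics of the components of $M$, and let the objectives have $C^2$-norm at most one. If $\chi\ne0$, one candidate suffices, even for $\varepsilon=0$. If $\chi=0$, the least $k$ has order $\varepsilon^{-1}$ for $d=1$, $\varepsilon^{-2+o(1)}$ for $d=2$ and $\varepsilon^{-2}$ for $d\ge3$. The last order is attained by simply listing the iterates of the gradient method. For second order points of objectives with $C^3$-norm at most one, the order is $\varepsilon^{-d}$ for every such $M$. Finally, an embedding with $\varepsilon=0$, $k$ candidates and degree $D$ exists if and only if $\chi$ divides $D\cdot\operatorname{lcm}(1,\dots,k)$.

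**Keywords:** Embedding, path-following, jumps, Brouwer degree, Euler characteristic, lower bounds.

**AMS Subject Classification:** 90C31, 65H20, 55M25, 90C60.

## 1. INTRODUCTION

This paper concerns the nonlinear program

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in M,$$

$$M=\{x\in\mathbb R^n:\ h_i(x)=0,\ i=1,\dots,m,\quad g_j(x)\ge0,\ j=1,\dots,s\},$$

with $C^\infty$ data. The constraints are fixed and the objective varies. We always assume that $M$ is nonempty and compact, that the linear independence constraint qualification (LICQ) holds on $M$, and that $d=n-m\ge1$.

An embedding method joins an easy problem to $P$ by a one-parametric family and follows a curve of solutions from $t=0$ to $t=1$. Bouza-Allende and Guddat [2] described the generic singularities of the Augmented Lagrangian embedding of [6]. They also asked whether a solution can be expected when singular points occur. Regularity does not settle this, because a regular curve may turn back, escape, or end at an infeasible point. This is the reason for the jumps of [11].

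The standard way to exclude such failures is a degree argument [1], [5], [22]. One shows that the solutions stay bounded, that all their limits at $t=1$ are useful, and that the starting system has nonzero degree, typically because it has a single regular solution. For nonconvex programs this has been done under geometric assumptions such as the normal cone condition [9]. We ask how far the argument can go when the embedding may be designed freely. It may use additional variables and global information on $f$, and it may return a list of $k$ candidates instead of one point.

Let $\chi\ge0$ be the greatest common divisor of the Euler characteristics of the components of $M$. For embeddings that depend continuously on $f$ and satisfy the a priori bounds and the end condition of Definition 1, we prove three results.

- If $\chi\neq0$, one candidate suffices. If $\chi=0$ and $d\ge3$, an embedding of nonzero degree needs, and can do with, the order of $\varepsilon^{-2}$ candidates to deliver an $\varepsilon$-stationary point for all objectives in the unit ball of $C^2$. We also find the exponents for $d=1,2$ (Theorem 1).
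- For approximate second order points and the unit ball of $C^3$, the order is $\varepsilon^{-d}$ whatever the topology of $M$. This is the size of a grid search (Theorem 2).
- The degrees $D$ of exact embeddings with $k$ candidates are precisely those with $\chi\mid D\cdot\operatorname{lcm}(1,\dots,k)$ (Theorem 3).

The case $\chi=0$ is common. It includes every problem of the above kind with only equality constraints and $n-m$ odd.

The positive statement for $\chi\ne0$ is classical: it is the Poincaré–Hopf theorem, see [18]. The new parts are the lower bounds and the divisibility criterion. For $\chi=0$, Poincaré–Hopf says only that the optimality system itself has degree zero. Stationary points still exist, and one could hope to reach them with another system, for instance one that compares values of $f$ at several points.

The closest lower bounds come from complexity theory. The order $\varepsilon^{-2}$ is known for particular methods [4], and for all oracle methods when the dimension grows with $1/\varepsilon$ [3]. On a cube of fixed dimension, algorithms that branch do better [21]. Finding stationary points without constraints is PLS-complete [13], and finding second order points under constraints is PLS-hard [14]. Our bounds are unconditional, hold in fixed dimension, and allow complete knowledge of $f$. In exchange, they require continuity in $f$.

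Several ideas are borrowed. The proof of Theorem 1 combines the wrinkles of Eliashberg and Mishachev [8] with the self-similar construction behind Whitney's function that is not constant on an arc of critical points [23]. The use of polynomials and braid cohomology for lower bounds is due to Smale [19] and Vassiliev [20]. Unordered tuples were used to reduce the number of starting points in a discrete setting in [10].

Section 2 gives the definitions and two lemmas. Section 3 constructs the embeddings that give the upper bounds. Section 4 contains two examples, and Section 5 proves the three theorems.

## 2. PRELIMINARY ASPECTS AND NOTATIONS

Let $J_0(x)$ be the active index set and $L=f-\sum_i\lambda_ih_i-\sum_{j\in J_0(x)}\mu_jg_j$ the Lagrangian. Put

$$K_x=\Big\{\sum_i\lambda_i\nabla h_i(x)+\sum_{j\in J_0(x)}\mu_j\nabla g_j(x):\ \mu\ge0\Big\}.$$

By LICQ, the set $\{(x,v):x\in M,\ v\in K_x\}$ is closed.

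A point $x\in M$ is *$\varepsilon$-stationary* if $|\nabla_xL|\le\varepsilon$ for some $\lambda$ and $\mu\ge0$. It is an *$\varepsilon$-second order point* if, for the same multipliers, also $\nabla_x^2L\succeq-\varepsilon I$ on the tangent space of the active constraints. Stationary means $0$-stationary. A compact set without stationary points has no $\varepsilon$-stationary points for small $\varepsilon$.

We denote by $\mathcal F_r$ the set of $f\in C^\infty(\mathbb R^n)$ whose derivatives of orders $0,\dots,r$ have operator norm at most 1 everywhere. A *polytope* is the convex hull of finitely many functions. The space $\mathcal X_k$ of *lists* consists of the nonempty subsets of the sphere $\mathbb R^n\cup\{\infty\}$ with at most $k$ points. It is compact in the Hausdorff metric.

The letters $c,C$ denote positive constants independent of $k$ and $\varepsilon$, and $\asymp$ means equality up to such factors. We construct objectives on the manifold $\{h=0\}$ near $M$. They are extended to $\mathbb R^n$ by a fixed retraction and cut-off, an operation that is linear and bounded in each $C^r$-norm.

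### Embedding approach

As in [2], the value $t=1$ is treated as a limit.

**Definition 1:** An *embedding with $k$ candidates and accuracy $\varepsilon$* consists of an open set $Z\subset\mathbb R^q$ and maps

$$H:Z\times[0,1)\times\mathcal F_2\to\mathbb R^q,\qquad \xi:Z\times[0,1)\times\mathcal F_2\to\mathcal X_k$$

with the following properties for every polytope $\Lambda\subset\mathcal F_2$.

- **(E1)** $H$ and $\xi$ are continuous on $Z\times[0,1)\times\Lambda$.
- **(E2)** For each $t_0<1$, the zeros of $H$ with $t\le t_0$ and $f\in\Lambda$ form a compact set.
- **(E3)** If $(z_i,t_i,f_i)$ are zeros with $f_i\in\Lambda$, $t_i\to1$, $f_i\to f$ and $\xi(z_i,t_i,f_i)\to X$, then $X$ contains an $\varepsilon$-stationary point of $f$.

The Brouwer degree $D$ of $H(\cdot,t,f)$ does not depend on $(t,f)$. The embedding is *certified* if $D\ne0$, and *exact* if $\varepsilon=0$.

Let $k_1(\varepsilon)$ be the least number of candidates of a certified embedding of accuracy $\varepsilon$. Define $k_2(\varepsilon)$ in the same way, with $\mathcal F_3$ and $\varepsilon$-second order points.

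In the classical situation, $H=0$ is the optimality system of a parametric program, $z=(x,\lambda,\mu)$ and $\xi=\{x\}$. A unique regular starting point gives $D=\pm1$. If $D\neq0$, then for every $f$ and $t_0<1$ a connected set of zeros joins $t=0$ to $t=t_0$.

The first lemma allows us to choose the objective after seeing the list.

**Lemma 1:** *Consider an embedding of degree $D$ and a continuous map $X\mapsto f_X$ from $\mathcal X_k$ to a polytope $\Lambda\subset\mathcal F_2$. Identify $\Lambda$ with a compact convex subset of a Euclidean space $E$, and let $\bar f\in\Lambda$ be the point nearest to $f\in E$. Then, for $t<1$, the map*

$$G_t(z,f)=\big(H(z,t,\bar f),\ f-f_{\xi(z,t,\bar f)}\big),\qquad (z,f)\in Z\times E,\tag{1}$$

*has a compact zero set and degree $D$. If $D\ne0$, some list $X$ contains an $\varepsilon$-stationary point of $f_X$. The same holds with $\mathcal F_3$ and second order points.*

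**Proof:** Fix $f^0\in\Lambda$ and deform $f_{\xi(z,t,\bar f)}$ linearly into $f^0$. Every zero met during the deformation has $f\in\Lambda$, so by (E2) the zeros stay in a compact set. Next deform $\bar f$ into $f^0$ in the first component, which does not change the zeros. The result is $(H(z,t,f^0),f-f^0)$, of degree $D$.

If $D\ne0$, take zeros of $G_{t_i}$ with $t_i\to1$. Their lists $X_i$ and objectives $f_i$ satisfy $f_i=f_{X_i}$. Pass to a convergent subsequence and apply (E3). ∎

The second lemma removes the inequality constraints from our constructions.

**Lemma 2:** *There are a compact $d$-manifold with boundary $M'\subset M$ and a smooth function $f_\partial$ with the following properties. No inequality is active on $M'$, and $M'$ is a deformation retract of $M$. The function $f_\partial$ is constant on $\partial M'$, increases outwards there, and has no stationary point in $M\setminus\operatorname{int}M'$.*

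**Proof:** LICQ and a partition of unity give $\eta>0$ and a vector field $w$ tangent to $\{h=0\}$ such that $dg_j(w)>0$ at the points of $M$ with $g_j\le\eta$. Let $\psi$ be smooth, with $\psi'<0$ on $(-\infty,\eta)$ and $\psi=0$ on $[\eta,\infty)$. Put

$$f_\partial=\sum_j\psi(g_j),\qquad M'=\{x\in M:f_\partial(x)\le\psi(0)/2\}.$$

Where $f_\partial>0$ we have $df_\partial(w)<0$, whereas $\langle v,w\rangle\ge0$ for $v\in K_x$. So these points are not stationary, and $\psi(0)/2$ is a regular value. The flow of $w$ retracts $M$ onto $M'$. ∎

## 3. EMBEDDINGS FOR THE PROJECTED GRADIENT METHOD

Under LICQ, the nearest point projection $\pi$ onto $M$ is single-valued and continuous near $M$ [17]. Fix $\tau\in(0,1/2]$ so small that

$$\varphi_f(x)=\pi(x-\tau\nabla f(x))$$

is defined and continuous for $x\in M$ and $f\in\mathcal F_2$.

Let $x^+=\varphi_f(x)$. Comparing $x^+$ with $x$ in the projection problem gives $\langle\nabla f(x),x^+-x\rangle\le-|x^+-x|^2/(2\tau)$. The optimality condition of that problem is $x^+-x+\tau\nabla f(x)\in K_{x^+}$. Hence

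$$f(x^+)\le f(x)-\tfrac12|x^+-x|^2,\qquad x^+\text{ is }(1+\tau^{-1})|x^+-x|\text{-stationary}.\tag{2}$$

Any continuous rule $f\mapsto X(f)$ whose list always contains a point of the required kind defines an embedding of degree one: take $Z=\mathbb R$, $H=z$ and $\xi=X(f)$.

**Proposition 3.1** *For $0<\varepsilon\le1$ we have $k_1(\varepsilon)\le C\varepsilon^{-\min(2,d)}$ and $k_2(\varepsilon)\le C\varepsilon^{-d}$.*

**Proof:** List the first $k$ iterates of $\varphi_f$ from a fixed point of departure in $M$. By (2), one step has length at most $2/\sqrt k$. So $k_1(\varepsilon)\le C\varepsilon^{-2}$.

For the other bounds, list an $\varepsilon$-net of each face $\{x\in M:g_j(x)=0,\ j\in J\}$. This takes $O(\varepsilon^{-d})$ points. A global minimizer $x^*$ satisfies the first and second order necessary conditions, with uniformly bounded multipliers. Take a net point within distance $\varepsilon$ of $x^*$ on the face $J=J_0(x^*)$. With the same multipliers it is $C\varepsilon$-stationary. If $f\in\mathcal F_3$, it is a $C\varepsilon$-second order point, because $\nabla_x^2L$ and the tangent spaces of the face vary in a Lipschitz way. ∎

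The next construction applies the gradient step to unordered tuples.

**Proposition 3.2** *Let $M_i$ be a component of $M$ with Euler characteristic $\chi_i$. For every $j\ge1$ there is an exact embedding with $j$ candidates and degree*

$$\frac{\chi_i(\chi_i+1)\cdots(\chi_i+j-1)}{j!}.\tag{3}$$

**Proof:** The space $Y$ of unordered $j$-tuples of points of $M_i$, repetitions allowed, is a compact polyhedron. Its Euler characteristic is (3), by Macdonald's formula [15]. Embed $Y$ in some $\mathbb R^q$ and take a retraction $\sigma:Z\to Y$ of a bounded neighborhood. Let $\varphi_f$ act on $Y$ pointwise. Define

$$H(z,t,f)=z-\varphi_{tf}(\sigma(z)),\qquad 0\le t\le1,$$

and let $\xi$ be the set of points of the tuple $\sigma(z)$.

All zeros lie in $Y$. At $t=0$ the degree is the fixed point index of the identity of $Y$, which is its Euler characteristic [7, Ch. VII]. At $t=1$ a zero is a tuple permuted by $\varphi_f$. Summing the first relation in (2) over the tuple shows that all its points are fixed, and hence stationary. Compactness gives (E3). ∎

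## 4. TWO ILLUSTRATIVE EXAMPLES

**The sphere.** Let $n\ge2$ and let $h(x)=|x|^2-1$ be the only constraint. The embedding studied in [2], with $A=I$ and $\lambda_0=0$, follows the critical points of

$$t\Big[f-\lambda h+\Big(\frac t{1-t}\Big)^2h^2\Big]+(1-t)\big[|x-x_0|^2-\lambda^2\big].$$

Eliminating $\lambda$ leaves $tf+\beta(t)h^2+(1-t)|x-x_0|^2$, where $\beta\ge0$ and $\beta(t)\to\infty$ as $t\to1$. Conditions (E1) and (E2) hold, and the degree is $\pm1$. But $h^2$ has a nondegenerate maximum at the origin. So one branch tends to this infeasible point, and (E3) fails.

One might try to remove the defect by changing the penalty or adding variables. Theorem 3 shows that this is impossible with one candidate and degree $\pm1$. For odd $n$ it becomes possible with two candidates. For even $n\ge4$, Theorem 1 shows that any certified embedding needs the order of $\varepsilon^{-2}$ candidates.

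**The circle.** Let $M$ be a closed curve of length $l$, parametrized by arc length. Choose $2k$ disjoint closed arcs $I_e$ of length $l/(4k)$. Take bump functions $\beta_e$ supported in $I_e$, with $\int\beta_e=l/(2k)$, $|\beta_e|\le C$ and $|\beta_e'|\le Ck$.

Let $r>0$ be less than half the smallest distance between two arcs. For $X\in\mathcal X_k$ put

$$w_e(X)=\min\{1,\operatorname{dist}(X,I_e)/r\}.\tag{4}$$

A point of $X$ lowers at most one weight, so the mean $\bar w$ of the weights is at least $1/2$. The function

$$f_X'=1-\sum_e\frac{w_e(X)}{\bar w(X)}\,\beta_e$$

has integral zero. Its primitive $f_X$, normalized at a base point, is therefore a function on $M$. It has $C^2$-norm at most $Ck$, and $f_X'=1$ on $X\cap M$. After division by $Ck$, Lemma 1 gives

$$k_1(\varepsilon)\ge c/\varepsilon.\tag{5}$$

The same argument applies to a union of closed curves.

This example also shows the scope of Definition 1. On a circle one can walk until $f'$ changes sign, or use bisection. These procedures succeed, but they are not certified embeddings.

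## 5. MAIN RESULTS

We begin with stationary points.

**Theorem 1** *If $\chi\ne0$, then $k_1(\varepsilon)=1$ for all $\varepsilon\ge0$. If $\chi=0$, there is no exact certified embedding, and as $\varepsilon\to0$,*

$$k_1(\varepsilon)\asymp\varepsilon^{-1}\ \ (d=1),\qquad k_1(\varepsilon)=\varepsilon^{-2+o(1)}\ \ (d=2),\qquad k_1(\varepsilon)\asymp\varepsilon^{-2}\ \ (d\ge3).$$

**Proof:** The first assertion is Proposition 3.2 with $j=1$. The upper bounds are in Proposition 3.1, and the lower bound for $d=1$ is (5). So let $\chi=0$ and $d\ge2$. We construct objectives whose stationary points can be moved freely among many small balls.

Write points of $\mathbb R^d$ as $(u,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $B$ be the closed unit ball. Fix a smooth nondecreasing function $\theta$, with $\theta(u)=0$ for $u\le-1/2$ and $\theta(u)=1$ for $u\ge1/2$. Fix a cut-off $\kappa(y)$ equal to 1 for $|y|\le1/2$ and to 0 for $|y|\ge3/4$. For $Q(y)=\sum_i\pm y_i^2$, define

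$$U_{a,b}(u,y)=Q(y)+bu-a\,\theta(u).$$

Along the axis this function has slope $b$, interrupted by a drop of height $a$.

First step: **Splitting a drop.**

Fix $p\ge4$ disjoint balls $S_i(B)\subset\operatorname{int}B$, where $S_i(x)=x_i+\rho x$.

**Lemma 3** *There are constants $C_1,C_2,\delta,c>0$ and smooth functions $V$ on $B$, depending affinely on $(a_1,\dots,a_p,b,b')$, with the following properties. If*

$$a=\frac1p\sum_ia_i+C_1b-C_2b',\tag{6}$$

*then:*

1. *$V=U_{a,b}$ near $\partial B$;*
2. *$V\circ S_i=\mathrm{const}+p^{-1}U_{a_i,b'}$ on $B$, for every $i$;*
3. *if $|a_i|\le\delta$ and $0<b,b'\le\delta$, then $|\nabla V|\ge c\min(b,b')$ outside the interiors of the balls $S_i(B)$.*

**Proof of Lemma 3:** Choose $p$ disjoint intervals $[u_i-\ell,u_i+\ell]$ in $(-1/2,1/2)$, so that $p\ell<1$. Let $\nu:\mathbb R\to[0,1]$ be smooth, equal to 1 on these intervals and to 0 for $|u|\ge1/2$. Define $\phi$ by $\phi(u)=bu$ for $u\le-1/2$ and

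$$\phi'(u)=b(1-\nu(u))+\frac{b'\nu(u)}{p\ell}-\frac1{p\ell}\sum_ia_i\,\theta'\Big(\frac{u-u_i}\ell\Big).$$

Take $C_1=\int\nu$ and $C_2=C_1/(p\ell)$. Then (6) gives $\phi(u)=bu-a$ for $u\ge1/2$. Hence

$$F(u,y)=U_{a,b}(u,y)+\kappa(y)\big(\phi(u)-bu+a\theta(u)\big)$$

equals $U_{a,b}$ near $\partial B$.

The maps $A_i(u,y)=(u_i+\ell u,\ y/\sqrt p)$ send $B$ onto disjoint ellipsoids in $\operatorname{int}B$, on which $\kappa=1$. They satisfy $F\circ A_i=\mathrm{const}+p^{-1}U_{a_i,b'}$.

For small $\delta$ we have $|\nabla_yF|\ge|y|$. Suppose that a point lies outside the interiors of the ellipsoids and has $|y|<1/(2\sqrt p)$. Then $|u-u_i|>\ell/2$ for all $i$, and therefore $\partial_uF\ge\min(b,b')$. Thus $|\nabla F|\ge c\min(b,b')$ outside the interiors of the ellipsoids.

Finally we use the disc theorem [12, Ch. 8]. In a connected oriented manifold of dimension $d\ge2$, two families of $p$ disjoint orientation-preserving embeddings of $B$ differ by a compactly supported diffeomorphism. So there is a diffeomorphism $\Psi$ of $B$, equal to the identity near $\partial B$, with $\Psi\circ S_i=A_i$ for all $i$. It does not depend on the parameters. Put $V=F\circ\Psi$. ∎

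Second step: **Confining the stationary points to small drops.**

This is the only step that uses $\chi=0$.

**Lemma 4** *For every $a>0$ there are a smooth function $f_0$ and finitely many disjoint coordinate balls in $\operatorname{int}M'$ with the following properties. On each ball, identified with $B$, we have $f_0=\mathrm{const}+\gamma U_{a,a/8}$ for some $\gamma>0$ and some $Q$. Outside the interiors of the balls, $f_0$ has no stationary point.*

**Proof of Lemma 4:** We first arrange the critical points in pairs. This is the simplest case of the wrinkling of [8], and we give a direct argument.

Work on one component of $M'$. By standard Morse theory [16, §§4, 8], it carries a Morse function $f$ that equals $f_\partial$ near the boundary and whose critical levels are ordered by index, one level for each index. If $c_i$ counts the critical points of index $i$, we may assume $c_0=1$. We may also assume $c_d=1$ if the boundary is empty, and $c_d=0$ otherwise.

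Put $e_i=c_i-c_{i-1}+\dots\pm c_0$. Then $e_0=1$. Since the Euler characteristic vanishes, $e_d=0$ and $e_{d-1}=c_d$. For $1\le i\le d-2$, creating a pair of critical points of indices $i,i+1$ raises $e_i$ by one and changes no other $e_j$. So we may assume that all $e_i\ge0$. Since $c_i=e_{i-1}+e_i$, the critical points can be partitioned into pairs, with $e_i$ pairs of indices $(i,i+1)$.

If $e_i>0$, a regular level between the indices $i$ and $i+1$ is connected. Indeed, for $i\le d-2$ it arises from a sphere by surgeries of codimension at least two, and for $i=d-1$ it is a sphere. Moreover, either the level has dimension at least two, or $d=2$ and $e_i=1$. Hence the pairs can be joined by disjoint arcs that are transverse to the regular levels and are coordinate axes in Morse charts at their ends.

Near the two ends of such an arc we have

$$f=\mathrm{const}+u^2+Q(y),\qquad f=\mathrm{const}-(u-1)^2+Q(y),$$

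with the same $Q$. After changing the sign of $y_1$ at one end if necessary, the functions $y$ extend along the arc, vanishing on it and having independent differentials. Choose a smooth $\phi$ that agrees with the two displayed functions of $u$ near 0 and 1 and has $\phi'>0$ on $(0,1)$. Near the interior of the arc, define $u$ by $\phi(u)=f-Q(y)$.

Thus each pair lies in a box $I\times\{|y|\le\eta\}$ on which $f=\phi(u)+Q(y)$, and the boxes are disjoint. The derivative $\phi'$ has the same sign at both ends of $I$. Reverse and reparametrize $u$ so that $|\phi'|\le1$ on $I$ and $\phi'=1$ near its ends. Then

$$\phi(u)=\mathrm{const}+u-\omega(u),$$

where $0\le\omega'\le2$, and $\omega$ rises from 0 to some $T>0$ and is constant near the ends.

For a large integer $R$, choose $u_1,\dots,u_R$ with $\omega(u_i)=(i-\frac12)T/R$. Put $\ell=T/(8R)$. The points $u_i$ are at least $4\ell$ apart. The function

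$$\tilde\omega(u)=\frac TR\sum_{i=1}^R\theta\Big(\frac{u-u_i}\ell\Big)$$

equals $\omega$ near the ends and differs from it by at most $2T/R$. Put

$$f_0=f+\kappa(y/\eta)\,(\omega-\tilde\omega).$$

For large $R$, the critical points of $f_0$ in the box have $y=0$ and $|u-u_i|\le\ell/2$ for some $i$. Let $\gamma=T/(Ra)$. For large $R$ the charts $(u,y)\mapsto(u_i+\ell u,\sqrt\gamma\,y)$ map $B$ into the region where the cut-off equals 1. In these charts $f_0=\mathrm{const}+\gamma U_{a,a/8}$. Outside the boxes put $f_0=f$, and outside $M'$ put $f_0=f_\partial$. ∎

Third step: **Iteration.**

Assume that

$$p\rho\ge2,\qquad p\rho^2\le1.\tag{7}$$

Take $f_0$ from Lemma 4, with $a$ small as specified below. For a depth $N\ge1$, put

$$b_j=\frac a8\max(2^{-j},2^{j-N}),\qquad j=0,\dots,N.$$

Then $b_0=b_N=a/8$ and $\sum_jb_j\le a/2$.

Iterating the maps $S_i$ in a ball of Lemma 4 gives a tree of balls, with $p^j$ balls of radius $\rho^j$ at level $j$. Assign a number $a_e$ to each of its $p^N$ leaves. Assign numbers to the balls of levels $j=N-1,\dots,0$ by (6), with $(b,b')=(b_j,b_{j+1})$. The root receives the number $a$ exactly when the mean of the $a_e$ is

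$$A=a-\sum_{j<N}(C_1b_j-C_2b_{j+1}).$$

We impose this mean in each tree, together with $|a_e|\le2|A|$. All assigned numbers are then bounded by $Ca$, where $C$ depends only on $C_1$ and $C_2$. Fix $a$, independently of $N$, so that part 3 of Lemma 3 applies at every ball that is not a leaf.

Starting at the roots, replace each model $U$ by the corresponding $V$, level by level. By parts 1 and 2 of Lemma 3, the result is a smooth function $f$, affine in the numbers $a_e$. On a ball of level $j$ with its children removed, $f$ is a constant plus a copy of $V$, with values scaled by $\gamma p^{-j}$ and lengths by $\rho^j$. On a leaf, it is a constant plus such a copy of $U_{a_e,a/8}$. By (7),

$$\|f\|_{C^2}\le C(p\rho^2)^{-N}.$$

On a ball of level $j<N$ with its children removed,

$$|\nabla f|\ge c\,(p\rho)^{-j}2^{j-N}\ge c\,(p\rho)^{-N}.$$

The same bound holds on every leaf with $a_e=0$. Outside the roots we have $f=f_0$, and no point there is $c$-stationary. All constants are independent of $N$.

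Let $k\le p^N/2$. Define weights $w_e(X)$ by (4), with the leaves in place of the arcs. In each tree their mean $\bar w$ is at least $1/2$, so $a_e=Aw_e/\bar w$ is an admissible choice. It is continuous in $X$, and $a_e=0$ whenever $X$ meets the leaf $e$.

Divide the resulting function by $C(p\rho^2)^{-N}$. We obtain a continuous map $X\mapsto f_X$ into a polytope of $\mathcal F_2$ such that no point of $X$ is $c\rho^N$-stationary for $f_X$. By Lemma 1, $k_1(c\rho^N)>p^N/2$ for all $N$. Hence

$$k_1(\varepsilon)\ge c\,\varepsilon^{-\log p/\log(1/\rho)}.$$

It remains to choose $p$ and $\rho$. For $d\ge3$, divide the cube $[-\frac12,\frac12]^3\times\{0\}$ into $9^3$ equal cubes, and center a ball of radius $\rho=1/27$ in each. Then $p=729=\rho^{-2}$, so (7) holds and the exponent is 2.

For $d=2$, divide $[-\frac12,\frac12]^2$ into $p=l^2$ squares, with $l\ge6$, and take $\rho=1/(3l)$. Again (7) holds, and the exponent $2\log l/\log(3l)$ tends to 2 as $l\to\infty$. This proves Theorem 1. ∎

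For second order points the topology of $M$ makes no difference.

**Theorem 2** *As $\varepsilon\to0$, we have $k_2(\varepsilon)\asymp\varepsilon^{-d}$.*

**Proof:** The upper bound is in Proposition 3.1. For the lower bound, take a function $f_0$ that is Morse on $M'$ and equals $f_\partial$ near $\partial M'$ and outside $M'$.

In a chart $\Phi$ of $\operatorname{int}M'$ we have $f\circ\Phi=L\circ\Phi$. So at an $\varepsilon$-second order point, the gradient of $f\circ\Phi$ has norm at most $C\varepsilon$ and its Hessian is $\succeq-C\varepsilon I$.

Around the local minimizers of $f_0$ choose disjoint charts $\{|x|\le3\}$ in which $f_0=\mathrm{const}+\gamma|x|^2$. Outside their interiors there is no $c$-second order point. We modify $f_0$ inside each chart.

For small $r>0$, take finitely many smooth functions $\beta_e\ge0$ with sum at most 1, and equal to 1 on $\{|x|\le1\}$. We require that their supports lie in $\{|x|<2\}$, have diameter at most $r$, and have bounded overlap of their $r$-neighborhoods. We also require $|D^j\beta_e|\le Cr^{-j}$ for $j\le2$. Put

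$$w_X=\sum_e\max\{0,\ 1-\operatorname{dist}(X,\operatorname{supp}\beta_e)/r\}\,\beta_e.$$

Then $0\le w_X\le1$, and $w_X=1$ on $X\cap\{|x|\le1\}$. The support of $w_X$ has volume at most $Ckr^d$, and $|D^2w_X|\le Cr^{-2}$.

Let $W_X=\Gamma*w_X$, where $\Gamma$ is the fundamental solution of $-\Delta$ on $\mathbb R^d$. Let $\zeta$ be a cut-off equal to 1 on $\{|x|\le2\}$ and supported in $\{|x|<3\}$. Define

$$f_X=f_0+3d\gamma\,\zeta W_X.$$

At the points of $X$ with $|x|\le1$ we have $\Delta f_X=-d\gamma$. So the Hessian has an eigenvalue at most $-\gamma$.

Both $\Gamma$ and $\nabla\Gamma$ are locally integrable. Hence the $C^1$-norm of $W_X$ on the chart tends to zero, uniformly in $X$, as $kr^d\to0$. Choose $r=(c_0/k)^{1/d}$ with $c_0$ so small that $|\nabla f_X|\ge\gamma$ for $1\le|x|\le3$. Then no point of $X$ is a $c$-second order point of $f_X$.

To bound the third derivatives, split the kernel $\nabla\Gamma$, which is homogeneous of degree $1-d$, by a smooth cut-off at radius $r$. The inner part has $L^1$-norm at most $Cr$. The second derivatives of the outer part have $L^1$-norm at most $C/r$. Therefore

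$$|D^3W_X|\le Cr\cdot r^{-2}+C/r,$$

and by interpolation $\|f_X\|_{C^3}\le C/r$.

The functions $f_X$ lie in a polytope and depend continuously on $X$. Multiply them by $r/C$ and apply Lemma 1. A certified embedding must have $\varepsilon\ge cr$, that is, $k\ge c\varepsilon^{-d}$. ∎

**Corollary 5.1** *The lower bounds of Theorems 1 and 2 hold for the number of iterates of every deterministic method whose iterates depend continuously on the objective, whatever information on the objective it uses.*

**Proof:** The first $k$ iterates form a continuous rule $f\mapsto X(f)$, and so define an embedding of degree one. ∎

We now determine all degrees of exact embeddings. Put $L_k=\operatorname{lcm}(1,\dots,k)$.

**Theorem 3** *An exact embedding with $k$ candidates and degree $D$ exists if and only if $\chi$ divides $DL_k$.*

**Proof:** Degree zero is realized by a map without zeros. So the case $\chi=0$ follows from Theorem 1, and we assume $\chi\ge1$.

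First step: **Sufficiency.**

The embeddings of Proposition 3.2 can be brought to a common dimension $q$ by taking products with identity maps. Disjoint unions of their domains add the degrees, and reversing the sign of one equation reverses the degree. So every integer combination of the numbers (3) with $j\le k$ is a degree.

Let $p$ be a prime, and let $p^e$ be its exact power in $\chi$. Choose a component such that $p^e$ is also its exact power in $\chi_i$. Let $j=p^v$ be the largest power of $p$ with $v\le e$ and $p^v\le k$. The number (3) equals

$$\frac{\chi_i}{j}\prod_{l=1}^{j-1}\frac{\chi_i+l}{l}.$$

Each factor of the product is a $p$-adic unit, so the exact power of $p$ in (3) is $p^{e-v}$. Hence the greatest common divisor of the numbers (3) divides $\chi/\gcd(\chi,L_k)$, which proves sufficiency.

For necessity we may assume $\chi\ge2$ and $k\le\chi$. Then $d\ge2$, since a compact connected one-dimensional manifold has Euler characteristic 0 or 1.

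Second step: **A cohomology class.**

Let $\mathcal V\cong\mathbb C^\chi$ be the space of monic complex polynomials of degree $\chi$. Let $R_j$ be the compact connected space of subsets of the Riemann sphere that contain $\infty$ and at most $j$ other points. Put

$$\mathcal W_j=\{(S,\mathsf p)\in R_j\times\mathcal V:\ \mathsf p\text{ has no root in }S\}.$$

This set is open in $R_j\times\mathcal V$, and $\mathcal W_{j-1}$ is closed in $\mathcal W_j$. We use Alexander–Spanier cohomology with compact supports and coefficients in $\mathbb Q/\mathbb Z$. Since $\mathcal W_0=\mathcal V$, we have $H_c^{2\chi}(\mathcal W_0)=\mathbb Q/\mathbb Z$.

**Lemma 5** *For $1\le j\le\chi$ there is a class in $H_c^{2\chi}(\mathcal W_j)$ whose restriction to $\mathcal W_0$ is $L_j/\chi$.*

**Proof of Lemma 5:** We have $\mathcal W_1=(S^2\times\mathcal V)\setminus\Sigma$, where $\Sigma=\{(w,\mathsf p):\mathsf p(w)=0\}\cong\mathbb C^\chi$. The projection $\Sigma\to\mathcal V$ is proper of degree $\chi$. So the pull-back of $1/\chi$ from $\mathcal V$ to $S^2\times\mathcal V$ vanishes on $\Sigma$, and comes from $H_c^{2\chi}(\mathcal W_1)$.

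Let $j\ge2$. The obstruction to extending a class from $\mathcal W_{j-1}$ to $\mathcal W_j$ lies in $H_c^{2\chi+1}(O_j)$, where $O_j=\mathcal W_j\setminus\mathcal W_{j-1}$. This is an oriented manifold of dimension $2\chi+2j$. It fibers over the space $\mathcal C_j$ of unordered sets of $j$ distinct points in $\mathbb C$. Evaluating $\mathsf p$ at these points identifies the fiber with $(\mathbb C\setminus0)^j\times\mathbb C^{\chi-j}$.

We use the Fox–Neuwirth cell decomposition of $\mathcal C_j$, see [20, Ch. I–II]. It has no cells of dimension below $j+1$, and one cell of dimension $j+1$, in which all points lie on a vertical line. With coefficients twisted by the sign of permutations, the incidence numbers of this cell with the cells of dimension $j+2$ are $\pm\binom ji$, $0<i<j$.

In particular, $\mathcal C_j$ has no homology above degree $j-1$. The top homology of the fiber lies in degree $j$ and carries the sign action. Poincaré duality and the Serre spectral sequence give

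$$H_c^{2\chi+1}(O_j)\cong H_{2j-1}(O_j)\cong H_{j-1}(\mathcal C_j;\mathrm{sign})\cong H_c^{j+1}(\mathcal C_j;\mathrm{sign}).$$

The last group is annihilated by $\gcd_{0<i<j}\binom ji$. This number is $p$ if $j$ is a power of a prime $p$, and is 1 otherwise. So it equals $L_j/L_{j-1}$. After multiplication by this number, the class constructed on $\mathcal W_{j-1}$ extends to $\mathcal W_j$. ∎

Take the class of Lemma 5 for $j=k$. It is the extension by zero of a class on a relatively compact open set $O\subset\mathcal W_k$. Choose a closed ball $\mathcal K\subset\mathcal V$ whose interior contains the projection of $\overline O$. Choose $\delta>0$ such that, for $(S,\mathsf p)\in O$, the chordal distance from $S$ to the roots of $\mathsf p$ is at least $\delta$.

Third step: **Necessity.**

We construct continuous tangent vector fields $v_{\mathsf p}$ on $M$, depending continuously on $\mathsf p\in\mathcal K$, and a continuous map $\zeta:\mathbb R^n\cup\{\infty\}\to\mathbb C$ such that

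$$v_{\mathsf p}(x)\in K_x\quad\Longrightarrow\quad\mathsf p(\zeta(x))=0.\tag{8}$$

In the component of $M'$ with Euler characteristic $\chi_i$, take $|\chi_i|/\chi$ disjoint charts with coordinates $(w,y)\in\mathbb C\times\mathbb R^{d-2}$. In them prescribe the field $(w^\chi,y)$, conjugating its first component if $\chi_i<0$. Near $\partial M'$ and outside $M'$, prescribe the tangential gradient of $f_\partial$. The indices add up to $\chi_i$, so by Hopf's theorem the field extends without further zeros.

Using a fixed cut-off, replace $w^\chi$ near the center of each chart by $r^\chi\mathsf p(w/r)$. For small $r>0$, uniformly in $\mathsf p\in\mathcal K$, the only zeros have $y=0$ and $\mathsf p(w/r)=0$. Put $\zeta=w/r$ on the closed charts and extend it continuously. This gives (8).

By compactness there is $\eta>0$ with the following property. If $v\in K_x$ and $|v-v_{\mathsf p}(x)|<\eta$, then $\zeta(x)$ is at distance less than $\delta$ from the roots of $\mathsf p$.

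For each $(\mathsf p,X)\in\mathcal K\times\mathcal X_k$, some smooth compactly supported function has gradient $v_{\mathsf p}$ at the finitely many points of $X\cap M$. The condition

$$|\nabla f-v_{\mathsf p}|<\eta\quad\text{on }X\cap M\tag{9}$$

is open in $(\mathsf p,X)$ and convex in $f$. A finite partition of unity therefore gives a continuous family $f_{\mathsf p,X}$, lying in a polytope, that satisfies (9). Multiply the family by a positive constant so that it lies in $\mathcal F_2$. This does not change its stationary points.

Given an exact embedding of degree $D$, form the system (1) with $f_{\mathsf p,X}$, treating $\mathsf p\in\mathcal K$ as a parameter. At each zero put $S=\zeta(\xi)\cup\{\infty\}\in R_k$. By (E3), (9) and compactness, if $t$ is close to 1, then at all zeros the distance from $S$ to the roots of $\mathsf p$ is less than $\delta$. Fix such a $t$.

On a compact neighborhood of the zeros, approximate the system by a smooth one having 0 as a regular value. The strict inequality persists. The zeros over $\operatorname{int}\mathcal K$ form an oriented manifold $Y$ of dimension $2\chi$. By Lemma 1, its projection to $\operatorname{int}\mathcal K$ is proper of degree $\pm D$. The proper map

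$$(S,\mathsf p):Y\to R_k\times\operatorname{int}\mathcal K$$

misses $O$.

Extend our class from $O$ by zero to $R_k\times\operatorname{int}\mathcal K$. Its pull-back to $Y$ is zero. On the other hand, $R_k$ is compact and connected, so

$$H_c^{2\chi}(R_k\times\operatorname{int}\mathcal K)\cong H_c^{2\chi}(\operatorname{int}\mathcal K)=\mathbb Q/\mathbb Z.$$

Restricting to the slice $S=\{\infty\}$ shows that our class corresponds to $L_k/\chi$. Its integral over $Y$ is therefore $\pm DL_k/\chi$. This must vanish in $\mathbb Q/\mathbb Z$, so $\chi$ divides $DL_k$. ∎

**Corollary 5.2** *Suppose that there are only equality constraints.*

1. *No exact embedding with one candidate has a unique regular starting point.*
2. *If $n-m$ is odd, there is no exact certified embedding with any finite number of candidates.*

**Proof:** Each component of $M$ is a closed manifold of positive dimension with trivial normal bundle. Its top Stiefel–Whitney class vanishes, so its Euler characteristic is even. In odd dimension the Euler characteristic is zero. Apply Theorem 3. ∎

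**Remark 1** With inequality constraints, an exact embedding with one candidate and degree $\pm1$ exists exactly when $\chi=1$. For connected $M$, no weakening of the normal cone condition can therefore yield such an embedding unless the Euler characteristic of $M$ is $\pm1$. If $\chi\ge2$, the least number of candidates for degree $\pm1$ is the largest prime power dividing $\chi$.

## 6. CONCLUSIONS

For a compact feasible set of positive dimension satisfying LICQ, the Euler characteristics of its components decide whether a degree argument can guarantee a stationary point for every objective. If one of them is nonzero, a single candidate is enough. If all vanish and $d\ge3$, no continuous certified embedding improves, in the order of the number of candidates, on the list of gradient iterates. For second order points none improves on a grid. In particular, the spurious branch of the Augmented Lagrangian embedding in Section 4 reflects an obstruction that no other choice of penalty or multipliers removes.

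These theorems concern guarantees that rest on the degree and cover all branches arriving at $t=1$. They do not exclude that a particular branch of another system succeeds. Nor do they restrict methods that depend discontinuously on the objective, such as path-following with jumps. The exact order of $k_1(\varepsilon)$ for $d=2$ and $\chi=0$ remains open.
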